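# The Cost Advantage Needed to Close a Market to a Competitor

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the Beresnev–Suslov model, in which a leader and a follower successively choose products and prices from finite lists. We assume that both firms have access to the same $K$ kinds of product, that consumers prefer the lower price within a kind, and that the follower's fixed costs are positive and at least $\lambda$ times the leader's. If $\lambda>K$, then a leader that would profit as a monopolist can also profit while keeping the follower out. For every $\lambda$ with $1<\lambda<K-24K^{3/4}$ we construct a market, of exponential size, in which this is impossible. Thus the critical advantage is asymptotically $K$. In these markets every nonempty offer of the leader makes a loss if the follower will forgo a prescribed, arbitrarily small sum to harm it. We also consider a leader with no fixed costs whose possible revenues from each consumer differ by a factor of at most $\Delta$. The Beresnev–Suslov upper bound is then within a factor $\Delta$ of the optimum, and no maximization integer program constructed in polynomial time guarantees a smaller factor unless NP = coNP.

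**Key words:** market competition, competitive facility location problem, bilevel programming, entry deterrence, fixed costs, upper bound, matching

## INTRODUCTION

Beresnev and Suslov [1] describe the competition of two manufacturers as a Stackelberg game with discrete products and prices. The leader makes an offer, the follower replies, and each consumer buys the available product that he ranks highest. They bound the leader's profit from above by testing whether the follower could enter with a single product, and they search for a good offer by local ascent. In contrast to the linear version of the problem [2], the revenue from a consumer may depend on what he buys.

In this article we find two limits of this approach. Both hold even when the leader can offer everything that the follower can, at smaller fixed costs.

The first limit concerns the offers against which no single product can enter. These offers close the market, so their profit is known without solving the follower's problem. We ask by what factor $\Lambda(K)$ the leader's fixed costs must be smaller to guarantee that one of them is profitable, when there are $K$ kinds of product and monopoly is profitable. Assuming that consumers prefer the lower price within a kind, we prove that
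$$\max\{\lceil K/2\rceil,\ K-24K^{3/4}\}\le\Lambda(K)\le K,\qquad K\ge3 .$$
The examples behind the lower bound leave the leader no profitable offer at all, provided that the follower may choose among replies that are optimal up to an arbitrarily small tolerance.

The second limit concerns the upper bound itself. For a leader with no fixed costs, we show that its worst-case ratio to the optimum cannot be improved by any single-level program constructed in polynomial time, unless NP = coNP.

That a multiproduct monopolist may be unable to deter entry without a loss goes back to Panzar and Willig [3]. The closest quantitative results come from voting theory. In the linear version with equal fixed costs and all products admissible, the offers that close the market are the undominated committees. For that case, [4–6] imply that a constant advantage suffices, and [4] implies that an advantage below 2 does not. We know of no published lower bound that grows with the number of products. For the bilevel problem, bounds have since been strengthened by cut generation [7], and $\Sigma_2^p$-hardness was proved in [8]. Our second result gives an exact threshold of approximation in a class whose linear version is trivial.

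Section 1 states the model. Section 2 gives the upper bound for $\Lambda(K)$, and Section 3 gives the lower bound, which is the main result. Section 4 deals with the accuracy of upper bounds for the leader's profit. Section 5 works through a market with five products.

## 1. THE MATHEMATICAL MODEL

Let $I$ be a finite set of *types*, divided into $K$ *kinds*. The types of one kind are the same product at distinct prices. Type $i$ has a unit margin $r_i>0$, which within a kind increases with the price. Either firm may offer any type. The fixed cost of type $i$ is $f_i\ge0$ for the leader and $g_i>0$ for the follower. The leader has *advantage* $\lambda$ if $f_i\le g_i/\lambda$ for all $i$.

Each of the $n$ consumers $j$ has a nonempty set $A_j\subset I$ of admissible types, linearly ordered by $\succ_j$. He buys the best admissible type on the market, if there is one. If this is $i$, he takes $q_{ij}>0$ units and brings the seller the revenue $p_{ij}=q_{ij}r_i$. In our constructions $q_{ij}$ depends on $i$ only through its kind. We impose one condition on preferences, which also holds in the numerical example of [1]:
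$$\text{if } i\in A_j \text{ and } k \text{ is a cheaper type of the same kind, then } k\in A_j \text{ and } k\succ_j i. \tag{1}$$

For $Y\subset I$, let $R_i(Y)$ be the revenue of type $i$ when the types on the market are $Y\cup\{i\}$. This quantity does not increase as $Y$ grows. The leader chooses $X\subset I$, and then the follower chooses $Z\subset I\setminus X$. Their profits are
$$L(X,Z)=\sum_{i\in X}\bigl(R_i(X\cup Z)-f_i\bigr),\qquad F(X,Z)=\sum_{i\in Z}\bigl(R_i(X\cup Z)-g_i\bigr).$$

For $\eta\ge0$, call a reply $Z$ *$\eta$-optimal* if $F(X,Z)\ge\max_{Z'}F(X,Z')-\eta$. Let $L_\eta(X)$ be the least value of $L(X,Z)$ over these replies. The problem of [1], with its noncooperative follower, is to find
$$L^*=\max_X L_0(X).$$
Taking $\eta>0$ is a standard regularization of such problems (see [9]). The monopoly profit is $L^{\rm mon}=\max_X L(X,\varnothing)\ge L^*$.

Call $X$ *$\eta$-closed* if
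$$R_i(X)<g_i-\eta\quad\text{for all } i\notin X,$$
and *closed* if this holds with $\eta=0$. If $X$ is $\eta$-closed, then $F(X,Z)<-\eta$ for every nonempty $Z$. Hence $L_\eta(X)=L(X,\varnothing)$.

The *critical advantage* $\Lambda(K)$ is the infimum of all $\lambda$ with the following property: every market with $K$ kinds, advantage $\lambda$, and $L^{\rm mon}>0$ has a closed set $X$ with $L(X,\varnothing)>0$.

## 2. AN UPPER BOUND FOR THE CRITICAL ADVANTAGE

The upper bound comes from one greedy pass through the types. A similar pass is used in the usual proof of the Chvátal–Lovász theorem [10].

**Theorem 1.** *Suppose that the leader has advantage $\lambda>K$, that $L^{\rm mon}>0$, and that $0\le\eta<(1-K/\lambda)\min_i g_i$. Then there is an $\eta$-closed set $X$ with $L_\eta(X)>0$. In particular, $L^*>0$ and $\Lambda(K)\le K$.*

*Proof.* Start with $Y=\varnothing$ and inspect the types in nondecreasing order of $g_i$. Add $i$ to $Y$ if $R_i(Y)\ge g_i-\eta$ at that moment. Since revenues do not increase as $Y$ grows, the final set $Y$ is $\eta$-closed. If it is empty, then all sets are $\eta$-closed, and a monopoly optimum will do.

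Otherwise, let $k$ be the last type added. Then $R_k(Y)\ge g_k-\eta>0$, and $g_i\le g_k$ for all $i\in Y$. Let $X$ consist of the cheapest type of each kind present in $Y$. By (1), every consumer makes the same choice from $X$ as from $Y$. Therefore $R_i(X)=R_i(Y)$ for all $i$, and this number is zero for $i\in Y\setminus X$. Hence $X$ is $\eta$-closed and contains $k$. Since $|X|\le K$,
$$L_\eta(X)=L(X,\varnothing)\ge g_k-\eta-Kg_k/\lambda>0. \qquad\square$$

## 3. A LOWER BOUND FOR THE CRITICAL ADVANTAGE

For Theorem 1 to be nearly sharp, closing the market must cost about $K$ times the payment of one consumer, while only one consumer pays. We obtain such markets from matchings between consecutive layers of a grid. With one level per kind, these matchings are set mappings in the sense of Erdős and Hajnal [11].

For $x\in\mathbb Z_{\ge0}^K$, write $|x|=\sum_b x_b$. Vectors are compared coordinatewise, and $e_b$ denotes a unit vector. Given an integer $M\ge1$, put
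$$E_d=\{x\in\mathbb Z^K_{\ge0}: |x|=d\},\qquad B_d=E_d\cap\{0,\dots,M\}^K .$$
Given a function $\gamma$, put $\Gamma(x)=\sum_b\gamma(x_b)$.

Let $1<\mu\le K$. A *$\mu$-matching* consists of integers $M\ge1$ and $1\le D<KM$, numbers
$$\gamma(0)=0,\qquad 1/3\le\gamma(1)\le\dots\le\gamma(M)\le1,$$
and a map $\kappa:B_D\to\{1,\dots,K\}$ such that $z\mapsto z+e_{\kappa(z)}$ is an injection of $B_D$ into $B_{D+1}$ and
$$\mu\,\gamma(z_{\kappa(z)}+1)\le\Gamma(z+e_{\kappa(z)}),\qquad z\in B_D. \tag{2}$$

**Lemma 1.** *Suppose that a $\mu$-matching exists, $1<\lambda<\mu$, and $\eta>0$. Then there is a market with $K$ kinds, $g_i\ge1/3$, $f_i=g_i/\lambda$, and $L^{\rm mon}>0$ in which*

(a) *$L(X,\varnothing)<0$ whenever $\varnothing$ is an optimal reply to $X$, and in particular whenever $X$ is closed;*

(b) *$L_\eta(X)<0$ for every nonempty $X$.*

*If admissible types are allowed to bring zero revenue, then* (b) *can be achieved with $\eta=0$.*

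*Proof.* First extend the data to $E_D$. Put $\gamma(s)=K^2$ for $s>M$. For $z\in E_D\setminus B_D$, let $\kappa(z)$ be any $b$ with $z_b<M$; one exists because $D<KM$. Define
$$P_0=\{(y,b): y\in E_D,\ y_b\ge1\},$$
$$P_1=\{(y,b): y\in E_{D+1},\ y_b\ge1,\ \kappa(y-e_b)=b\}.$$
We claim that
$$\sum_{b:\,(y,b)\in P_1}\gamma(y_b)\le\Gamma(y)/\mu,\qquad y\in E_{D+1}. \tag{3}$$
For $y\in B_{D+1}$ the sum has at most one term, and (2) applies. For other $y$ we have $\Gamma(y)\ge K^2$, while the sum is at most $K$ because $y_b\le M$ for all $(y,b)\in P_1$.

*The market.* Let $I=P_0\cup P_1$. Type $(y,b)$ has kind $b$, *level* $y_b$, and fixed costs $g=\gamma(y_b)$ and $f=g/\lambda$. Within a kind, types of higher level are cheaper. Within one level of a kind, the types in $P_0$ are cheaper than those in $P_1$. Otherwise the prices are distinct and arbitrarily ordered.

Each type $(y,b)$ has its *own consumer*. His admissible types are:

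- $(y,b)$ itself;
- the cheaper types of kind $b$;
- the types of each kind $c\ne b$ whose level exceeds $y_c$.

He ranks his own type last and prefers cheaper types within each kind, so (1) holds.

Fix $\varepsilon>0$ with
$$n\varepsilon\le\eta,\qquad n\varepsilon<\tfrac13\bigl(1/\lambda-1/\mu\bigr). \tag{4}$$
Choose all margins at most $\varepsilon$, decreasing within each kind by a factor of at least $(K^2+\varepsilon)/\varepsilon$ from one price to the next. The consumer of type $i$ needs $(g_i+\varepsilon)/r_i$ units of the kind of $i$ and one unit of any other kind. Thus he brings $g_i+\varepsilon$ if he buys $i$, and at most $\varepsilon$ otherwise. Offering any one type shows that $L^{\rm mon}>0$.

For $Y\subset I$, let $h_b(Y)$ be the highest level of kind $b$ in $Y$, or 0 if this kind is absent. Call a type *paying* in $Y$ if its own consumer buys it from $Y$. By construction,
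$$(y,b)\text{ is paying in }Y\iff (y,b)\text{ is the cheapest type of kind }b\text{ in }Y\text{ and }h(Y)\le y. \tag{5}$$

*The follower's reply.* Fix $X$ and put $h=h(X)$. We construct $Z\subset I\setminus X$ such that, in $X\cup Z$,

(i) all types of $Z$ are paying;

(ii) the sum of $g_i$ over the paying types of $X$ is at most $\Gamma(h)/\mu$.

*Case 1: $|h|\ge D+1$.* Take $Z=\varnothing$. By (5), a paying type $(y,b)$ has $y=h$ and belongs to $P_1$. Hence (ii) follows from (3).

*Case 2: $|h|=D$.* Put $b=\kappa(h)$, $y=h+e_b$, and $Z=\{(y,b)\}$. The level of this type exceeds $h_b$, and $h(X\cup Z)=y$, so (i) holds. A paying type of $X$ must have the form $(y,c)\in P_1$ with $c\ne b$. By (3), the sum in (ii) is at most
$$\Gamma(y)/\mu-\gamma(y_b)\le\bigl(\Gamma(h)+\gamma(y_b)\bigr)/\mu-\gamma(y_b)\le\Gamma(h)/\mu .$$

*Case 3: $|h|<D$.* Consider the $K$ distinct vectors
$$y^c=h+(D-|h|)e_c\in E_D,\qquad c=1,\dots,K.$$
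Let $Z_c$ consist of those types $(y^c,b)\in P_0$ that are cheaper than every type of kind $b$ in $X$. Then $(y^c,c)\in Z_c$ and $h(X\cup Z_c)=y^c$, so $Z_c$ satisfies (i).

Let $(y,b)\in X$ be paying in $X\cup Z_c$. Then $y\ge y^c$ and $y_b=y^c_b=h_b$. If $(y,b)$ belonged to $P_1$, then $(y^c,b)$ would be cheaper and would lie in $Z_c$, contrary to (5). Hence $(y,b)\in P_0$, and so $y=y^c$.

Thus each type of $X$ is paying for at most one value of $c$, and only the cheapest type of each kind in $X$ can be paying. The $K$ sums in (ii) therefore add up to at most $\Gamma(h)$. One of them is at most $\Gamma(h)/K\le\Gamma(h)/\mu$, and we take the corresponding $Z_c$.

*The profits.* Every reply gives the follower at most $n\varepsilon$, whereas $F(X,Z)\ge|Z|\varepsilon$ by (i). Hence $Z$ is $\eta$-optimal. If $X\ne\varnothing$, then $\Gamma(h)\ge1/3$ and the leader's fixed costs are at least $\Gamma(h)/\lambda$. By (ii) and (4),
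$$L(X,Z)\le n\varepsilon+\Gamma(h)/\mu-\Gamma(h)/\lambda<0 .$$
This proves (b).

In Cases 2 and 3 we have $F(X,Z)>0$. Thus $\varnothing$ can be an optimal reply only in Case 1, where $X\neq\varnothing$ and $Z=\varnothing$. This proves (a).

For the last assertion, let the consumer of type $i$ bring $g_i$ for his own type and zero for the others. The argument for (b) then applies with $\varepsilon=\eta=0$. $\square$

With $M=1$, an injection exists only up to the middle layer of the cube, which gives $\mu$ close to $K/2$. To reach $K$ we let the fixed cost grow slowly with the level. The map $\kappa$ will always raise a coordinate whose new cost is at most slightly above the average cost.

**Lemma 2.** *Let $M\ge27$ be divisible by 3, and let $K\ge M^{4/3}$. Then a $\mu$-matching exists with $\mu=K/(1+23M^{-1/3})$.*

*Proof.* Put $D=KM/3$ and
$$u(s)=\prod_{t=1}^s\Bigl(1-\frac1{3t}\Bigr),\qquad\gamma(s)=1-u(s),\qquad v=u(M).$$
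The differences $u(s)-u(s+1)=u(s)/(3s+3)$ are positive, decreasing, and at most $1/3$. In particular, $u$ is convex. Induction gives
$$\sum_{t=0}^s u(t)=\tfrac32(s+1)u(s+1), \tag{6}$$
so $su(s)$ increases with $s$. The inequalities $1-1/t\le(1-1/(3t))^3\le e^{-1/t}$, together with $u(1)=2/3$, yield
$$\tfrac23M^{-1/3}\le v\le M^{-1/3}\le\tfrac13,\qquad vK\ge\tfrac23M. \tag{7}$$

*The weights.* For $x\in\{0,\dots,M\}^K$ and integers $0\le s,t\le M$, define
$$U(x)=\frac1K\sum_b u(x_b),\qquad \varphi_x(t)=u(t)-\frac32U(x)\Bigl(1-\frac tM\Bigr)+v\Bigl(6-\frac{15t}M\Bigr),$$
$$\Phi_x(s)=\sum_{t=0}^s\varphi_x(t),\qquad w_x(s)=\max\{\Phi_x(s),0\},\qquad W(x)=\sum_b w_x(x_b).$$
Also put $\Phi_x(-1)=w_x(-1)=0$. By (6),
$$\Phi_x(s)=\frac32(s+1)\Bigl[u(s+1)-U(x)\Bigl(1-\frac s{2M}\Bigr)+v\Bigl(4-\frac{5s}M\Bigr)\Bigr]. \tag{8}$$
Since $u(M+1)<v$, it follows that $w_x(M)=0$.

Next we show that
$$\varphi_x(s)\le w_x(s)-w_x(s-1)\le3,\qquad 0\le s\le M. \tag{9}$$
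The right inequality holds because $\varphi_x(s)\le1+6v\le3$. The left one is immediate if $\Phi_x(s-1)\ge0$. If $\Phi_x(s-1)<0$, then $\varphi_x(t)<0$ for some $t<s$. The function $\varphi_x$ is convex and $\varphi_x(M)=-8v<0$. Hence $\varphi_x(s)<0$, whereas $w_x(s)-w_x(s-1)=w_x(s)\ge0$.

Direct summation gives
$$\sum_b\varphi_x(x_b)=vK+\frac{|x|-D}{M}\Bigl(\frac32U(x)-15v\Bigr).$$
For $|x|\in\{D,D+1\}$ this is at least $vK-1$. Writing $N(x)=\sum_b w_x(x_b-1)$, we obtain from (9)
$$W(x)\ge N(x)+vK-1>0,\qquad x\in B_D\cup B_{D+1}. \tag{10}$$

*The injection.* Let each $z\in B_D$ send the amount $w_z(z_b)/W(z)$ to $z+e_b$. It sends one unit in total, and all of it goes to $B_{D+1}$ because $w_z(M)=0$. We show that each $y\in B_{D+1}$ receives at most one unit.

Let $z=y-e_b\in B_D$. Then $0\le U(z)-U(y)\le1/(3K)$. Since $\sum_{t=0}^s(1-t/M)\le(M+1)/2$,
$$0\le w_y(s)-w_z(s)\le\frac{M+1}{4K}\le\frac M{3K},\qquad 0\le s\le M. \tag{11}$$
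Using (11), (9), (10), and (7) in turn, we get
$$W(z)\ge\sum_c w_y(z_c)-\frac M3\ge W(y)-3-\frac M3\ge N(y)+vK-4-\frac M3\ge N(y).$$
Moreover, $w_z(z_b)\le w_y(y_b-1)$ by (11). If $N(y)=0$, then $y$ receives nothing. Otherwise it receives at most $\sum_b w_y(y_b-1)/N(y)=1$.

Consequently, any $t$ vectors of $B_D$ send positive amounts to at least $t$ vectors of $B_{D+1}$. By Hall's theorem, there is an injection $z\mapsto z+e_{\kappa(z)}$ with $w_z(z_{\kappa(z)})>0$ for all $z\in B_D$.

*The costs.* Put $s=z_{\kappa(z)}$, so that $s<M$ and the bracket in (8) is positive. We have $4-5s/M\le4(1-s/(2M))$ and $(1-s/(2M))^{-1}\le1+s/M$. Therefore
$$U(z)<u(s+1)\Bigl(1+\frac sM\Bigr)+4v\le u(s+1)+5v,$$
where the last step uses $(s+1)u(s+1)\le Mv$. Equivalently,
$$\gamma(s+1)<\Gamma(z)/K+5v.$$
Since $\gamma$ is concave and $|z|=KM/3$, we have $\Gamma(z)/K\ge\gamma(M)/3\ge2/9$. Hence
$$\gamma(s+1)\le(1+23v)\,\Gamma(z)/K\le\Gamma(z+e_{\kappa(z)})/\mu,$$
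which is (2). $\square$

**Theorem 2.** *Let $K\ge3$, $\eta>0$, and*
$$1<\lambda<\max\{\lceil K/2\rceil,\ K-24K^{3/4}\}.$$
*Then there is a market with $K$ kinds, $g_i\ge1/3$, $f_i=g_i/\lambda$, and $L^{\rm mon}>0$ in which every closed set makes a loss and $L_\eta(X)<0$ for every nonempty $X$. If admissible types may bring zero revenue, then the last property can be achieved with $\eta=0$, so that $L^*=0$. In particular,*
$$\max\{\lceil K/2\rceil,\ K-24K^{3/4}\}\le\Lambda(K)\le K .$$

*Proof.* By Lemma 1 and Theorem 1, it suffices to give a $\mu$-matching with $\mu$ at least as large as each term of the maximum.

For the first term, take $M=1$, $\gamma(1)=1$, and $D=\lceil K/2\rceil-1$. Each vector of $B_D$ has $K-D$ upper neighbors, and each vector of $B_{D+1}$ has $D+1\le K-D$ lower neighbors. Hall's theorem gives the injection, and (2) holds with $\mu=D+1$.

The second term is positive only for $K>24^4$. In this case let $M$ be the largest multiple of 3 not exceeding $K^{3/4}$. Then $M\ge K^{3/4}-3\ge(23/24)^3K^{3/4}$, and Lemma 2 gives
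$$\mu\ge K(1-23M^{-1/3})\ge K-24K^{3/4}. \qquad\square$$

These markets have $\exp(O(K\log K))$ types and consumers. The bounds for $\Lambda(K)$ need neither a tolerance nor zero revenues. The assertion that *all* nonempty offers make a loss uses one or the other. We do not know whether that assertion holds for an advantage linear in $K$ when $\eta=0$ and all admissible revenues are positive.

## 4. THE ACCURACY OF UPPER BOUNDS FOR THE LEADER'S PROFIT

Theorem 1 of [1] states that
$$L^*\le UB=\max_{X\subset I}\Bigl\{\sum_{j:\,X\cap I_j\ne\varnothing}\ \max_{i\in I_j}p_{ij}-\sum_{i\in X}f_i\Bigr\}, \tag{12}$$
where the sets $I_j\subset A_j$ are determined by tests for the entry of a single type.

Let $\mathcal K(\Delta)$ be the class of markets in which all $f_i=0$ and $p_{ij}\le\Delta p_{kj}$ for all $j$ and all $i,k\in A_j$. The offer $X=I$ leaves the follower no move. Hence in this class
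$$L^*\le UB\le\sum_j\max_{i\in A_j}p_{ij}\le\Delta L_0(I)\le\Delta L^* . \tag{13}$$
For $\Delta=1$ this solves the problem. We show that for $\Delta>1$ the simple estimate (13) is the best available.

The following problem is $\Sigma_2^p$-complete [12]. Given a formula $\psi(\alpha,\beta)$ in conjunctive normal form, decide whether there is an assignment $\alpha\in\{0,1\}^N$ for which $\psi(\alpha,\cdot)$ is unsatisfiable. Call such an $\alpha$ *good*, and let $H\ge1$ be the number of clauses.

Our construction uses the standard encoding of satisfiability by independent sets. Its types are:

- a *literal type* for each of the $2N$ literals of the variables $\alpha_t$;
- a type of weight 1 for each occurrence of a literal in $\psi$;
- a type $d_t$ of weight $2H$ for each $t=1,\dots,N$;
- a type $i_0$ of weight $NH+H+1/2$;
- a type $i_-$ of weight 1 and a type $i_+$.

The types $i_-$ and $i_+$ form one kind and have margins 1 and $\Delta$. Every other type is a kind by itself and has margin 1. Denote the weights by $\omega_i$, and let $C$ be an integer exceeding all of them. Let $V$ consist of the occurrences, the types $d_t$, and $i_-$.

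Write $[i,k;q]$ for a consumer who admits only $i$ and $k$, prefers $i$, and needs $q$ units. The consumers are:

1. $[i,k;C]$ for each pair of occurrences, taken in one arbitrary order, that lie in the same clause or carry opposite literals;
2. $[\ell,k;C]$ for each literal type $\ell$ of a variable $\alpha_t$, where $k$ is $d_t$ or an occurrence of the literal opposite to $\ell$;
3. $[i,i_0;C]$ for each $i\in V$;
4. $[\ell,i_0;H]$ for each literal type $\ell$;
5. one *large* consumer $[i_-,i_+;Q]$, with $Q$ chosen below.

Put $g_i=R_i(\varnothing)-\omega_i>0$ for $i\in V\cup\{i_0\}$, and $g_i=R_i(\varnothing)+1$ for the other types. With all $f_i=0$, this market belongs to $\mathcal K(\Delta)$.

**Lemma 3.** *Let $Z$ be an optimal reply to $X$. If the large consumer buys $i_+$, then the literal types in $X$ are exactly the true literals of a good assignment. Conversely, he buys $i_+$ if $X$ consists of $i_+$ and the true literals of a good assignment.*

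*Proof.* An optimal reply contains no loss-making type, since dropping it would not reduce the other revenues. Hence $Z\subset V\cup\{i_0\}$. The profit on $i\in Z$ equals $\omega_i$ minus the sum of $q$ over the consumers $[k,i;q]$ with $k\in X\cup Z$. Therefore no consumer $[k,i;C]$ has both $k\in X\cup Z$ and $i\in Z$.

Suppose first that $X$ is disjoint from $V\cup\{i_0\}$. Let $n_0$ and $n_2$ be the numbers of variables with neither literal and with both literals in $X$. The only candidate reply containing $i_0$ is $\{i_0\}$, and its profit is
$$NH+H+\tfrac12-H(N-n_0+n_2)=H+\tfrac12+Hn_0-Hn_2 .$$
The best reply without $i_0$ has profit $1+2Hn_0+\nu$. Here $\nu$ is the largest number of occurrences from distinct clauses such that no two are opposite and none is opposite to a literal in $X$.

The first profit minus the second is $H-\frac12-H(n_0+n_2)-\nu$. This is never zero, and it is positive exactly when $n_0=n_2=0$ and $\nu<H$. These conditions say that the literals in $X$ form a good assignment. In that case $\{i_0\}$ is the only optimal reply, which proves the converse assertion.

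Now let $X$ be arbitrary, and suppose that the large consumer buys $i_+$. Then $i_-\notin X\cup Z$. If $i_0\notin Z$, adding $i_-$ would raise the follower's profit by 1. Thus $i_0\in Z$, and the consumers of group 3 show that $X\cup Z$ is disjoint from $V$. Hence $Z=\{i_0\}$, and the preceding comparison applies. $\square$

**Theorem 3.** *Fix rational numbers $1\le\Delta'<\Delta$.*

(a) *Unless $\mathrm{NP}=\mathrm{coNP}$, no polynomial-time algorithm constructs, for every market in $\mathcal K(\Delta)$, a mixed integer linear maximization program whose optimal value lies between $L^*$ and $\Delta'L^*$.*

(b) *Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with an NP oracle finds, for every market in $\mathcal K(\Delta)$, a set $X$ with $L_0(X)\ge L^*/\Delta'$.*

*Both assertions hold even if each consumer admits two types, one kind has two prices, and all other kinds have one price.*

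*Proof.* Let $T$ be the total demand of the consumers in groups 1–4. Take the least integer $Q$ with $\Delta'(Q+T)<\Delta Q$. By Lemma 3, $L^*\ge\Delta Q$ if a good assignment exists, and $L^*\le Q+T$ otherwise.

The value of a program as in (a) is therefore at least $\Delta Q$ exactly when a good assignment exists. This is a feasibility question for a mixed integer linear program, so it belongs to NP. Hence $\Sigma_2^p=\mathrm{NP}$, and so $\mathrm{NP}=\mathrm{coNP}$.

If a good assignment exists, an algorithm as in (b) returns $X$ with $L_0(X)>Q+T$. The large consumer then buys $i_+$, and by Lemma 3 the set $X$ encodes a good assignment. One more oracle call checks whether it does, which decides the $\Sigma_2^p$-complete problem. $\square$

Part (b) covers, in particular, any polynomial number of steps of the local ascent of [1], with all its integer subproblems solved exactly.

## 5. A NUMERICAL EXAMPLE

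The matching between the two middle layers of the five-dimensional cube gives a small market in which no tolerance is needed. There are five kinds with one price each, and $g_i=100$ and $f_i=40$ for all $i$. The ten consumers have the following admissible types, listed from best to worst:
$$(4,5,3),\quad(5,1,4),\quad(1,2,5),\quad(2,3,1),\quad(3,4,2),$$
$$(2,5,4),\quad(3,1,5),\quad(4,2,1),\quad(5,3,2),\quad(1,4,3).$$
A consumer brings 101 if he buys his last choice, and 1 if he buys either of the others. A monopolist offering one type earns $202+4-40=166$.

Every triple of types is the admissible set of exactly one consumer, and every pair forms the first two choices of exactly one consumer. Hence the total revenue is 110 when three types are on the market, and 10 when there are more. The market is invariant under cyclic shifts of the types, which leaves three cases.

If $|X|\ge3$, the follower stays out. The leader collects at most 110 and pays at least 120.

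If $|X|=2$, exactly one consumer is unserved. The follower's only profitable reply is that consumer's last choice. The leader then collects at most 9 and pays 80.

If $X=\{1\}$, the reply $\{2\}$ earns at least 102, and every other reply earns at most 10. Both consumers who rank type 1 last prefer type 2. The leader collects at most 4 and pays 40.

Thus $L^*=0$, although the leader has advantage 2.5.

In this market the test of [1] for $i\in I_j$ credits an entering type $k$ only with consumers who admit $i$ and prefer $k$ to it. They bring at most $10<g_k$, so $I_j=A_j$ for all $j$. One, two, and three types meet 6, 9, and 10 of these sets respectively. Hence (12) gives $UB=1010-120=890$.

The same design shows that part of Theorem 2 needs only one price per kind and equal fixed costs. Take the matching with $M=1$ and $D=\lceil K/2\rceil-1$, and regard each $z\in B_D$ as a set of kinds. Introduce a consumer who admits the kinds outside $z$ and ranks $\kappa(z)$ last. Let him bring slightly more than the follower's fixed cost for $\kappa(z)$, and very little otherwise. A closed set then has more than $D$ kinds, and at most one consumer buys his last choice from it. For any $\lambda<\lceil K/2\rceil$, the small revenues can therefore be chosen so that every closed set makes a loss.
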